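# Three Bootstrap Streams Suffice: A Recurrence Threshold for the Online Ladle

Claude

*Autonomous unpublished manuscript*

## Abstract

The online ladle of Kim, Park and Kim reports a structural dimension after every observation. It uses a fixed number $N$ of Poisson bootstrap streams whose past weights are never redrawn. We ask whether the reported dimension ever stops changing. Suppose there are $p$ predictors, the true dimension is $d$, and the search range extends beyond $d$. We prove that the selector eventually stays at $d$ almost surely if and only if $N(p-d-1)\ge3$. Three streams therefore always suffice, and two sometimes do not. With at least three slices and all moments finite, the probability of reporting $k>d$ at time $t$ has exact order $t^{-N(k-d)(p-k)/2}$. We also find the tail of the last error time and a summability test for sparse monitoring. The threshold arises because errors correspond to visits of a random walk to a tube of codimension $N(k-d)(p-k)$. Finally, we show that a hypothesis of the existing consistency theorem fails whenever the predictors have a density, and we prove that theorem's conclusion without it.

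## 1 Introduction

**Preliminaries.** Directional regression (DR) estimates the central subspace of a response $Y$ given $X\in\mathbb R^p$ from a kernel built out of slice moments [12]. When DR is exhaustive, the structural dimension is the rank $d$ of this kernel. Kim, Park and Kim [9] maintain the kernel online and select $d$ by a ladle criterion. Their Algorithm 2 stores $N$ weighted copies of the running moments and updates each with one new Poisson weight per observation. Memory grows linearly in $N$, and a new copy cannot be built from discarded data. Thus $N$ must be chosen once for an unlimited sequence of decisions. How large must it be for only finitely many of those decisions to be wrong?

**Related work.** Ye and Weiss [18] used the bootstrap variability of subspaces for selection. Luo and Li [13] combined it with eigenvalues to form the ladle, and proved consistency with a number of resamples that grows with the sample size. The online result [9, Theorems 4 and 25] gives consistency in probability. It assumes a diverging replicate count, 64 moments, distinct signal eigenvalues, and convergence of the bootstrap variability to positive constants. As its authors note, it does not cover fixed $N$. Consistency in probability is also known for predictor augmentation [14, 16].

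Small resampling budgets have been studied for other tasks. Lam [11] obtains valid confidence intervals from one replicate, and Kharin [8] bounds the error of a thresholding order selector in terms of its number of random dithers. A classical threshold for strong consistency in order selection is that of Hannan and Quinn [5], which concerns the size of a penalty. We know of no earlier replicate threshold or exact error rate for a ladle.

**Challenges.** An overestimate occurs when certain sample and bootstrap eigenspaces agree to within an angle of order $t^{-1/2}$. A single observation moves these eigenspaces by that much, and so do the ridge terms. Weak convergence cannot resolve events at this scale. The eigenspaces also lie in the null block of the kernel, where there is no eigengap.

**Our contribution.** We reduce the null block to a sum of squares of symmetric matrices. A Cauchy determinant identity then bounds the volume on which several such blocks nearly share an invariant subspace, without using an eigengap. In the other direction, we construct a tube of constant width in which an error is forced. Local estimates for random walks give matching bounds. The resulting dichotomy has the same origin as Pólya's theorem that simple random walk is transient exactly from dimension three [15].

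**Main theoretical results.** Theorem 1 identifies every dimension that is reported infinitely often. Theorem 2 gives exact error orders. Theorem 3 identifies the limit of the ideal bootstrap variability and proves consistency for arbitrary replicate counts. Proofs are in Appendix A.

## 2 The Online Kernel and Its Ladle

### 2.1 The kernel as a function of slice moments

We restate the construction of [9]. Let $I_1,\dots,I_H$ partition the range of $Y$, and put

$$x^{\mathrm e}=(1,X^\top)^\top,\qquad \zeta=\big(\mathbf 1\{Y\in I_h\}\,x^{\mathrm e}x^{\mathrm e\top}\big)_{h\le H},\qquad \theta=\mathbb E\zeta .$$

Then $\zeta-\theta$ lies in the space $\mathbb V$ of $H$-tuples of symmetric $(p+1)\times(p+1)$ matrices whose top-left entries sum to zero. For $\vartheta\in\theta+\mathbb V$, write

$$\vartheta_h=\begin{pmatrix}p_h&\mu_h^\top\\ \mu_h&S_h\end{pmatrix},\qquad \mu=\sum_h\mu_h,\qquad \Sigma=\sum_hS_h-\mu\mu^\top,$$

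$$A_h=\mu_h-p_h\mu,\qquad B_h=S_h-\mu\mu_h^\top-\mu_h\mu^\top+p_h\mu\mu^\top-p_h\Sigma .$$

Given ridge parameters $\eta=(\eta',\eta'')$, the least-squares blocks are

$$(\widetilde A_h,\widetilde S_h)=(0,I_p)\Big(\eta'I_{p+1}+\sum_l\vartheta_l\Big)^{-1}\vartheta_h,\qquad \widetilde B_h=\widetilde S_h-\widetilde A_h\mu^\top-p_hI_p,$$

where $\widetilde A_h$ is the first column. With $T=\sum_hA_hA_h^\top$, $\widetilde T=\sum_h\widetilde A_hA_h^\top$ and $\operatorname{Sym}(M)=(M+M^\top)/2$, set

$$K=2\operatorname{Sym}\Big(\sum_hB_h\widetilde B_h+T\widetilde T+\operatorname{tr}(\widetilde T)\,T\Big),\qquad F(\vartheta,\eta)=(\Sigma+\eta''I_p)^{-1/2}K(\Sigma+\eta''I_p)^{-1/2}.$$

The population kernel is $M^\star=F(\theta,0)$, and $d=\operatorname{rank}M^\star$.

### 2.2 The selector

Let $w_{0,i}=1$. For $b\ge1$, let $w_{b,i}$ be independent Poisson(1) weights, independent of the data. Fix $\lambda,\rho_0>0$ and define

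$$n_{b,t}=\sum_{i\le t}w_{b,i},\qquad U_{b,t}=\sum_{i\le t}w_{b,i}(\zeta_i-\theta),\qquad \mathcal M_{b,t}=F\Big(\theta+\frac{U_{b,t}}{n_{b,t}},\Big(\frac{\lambda}{n_{b,t}},\frac{\rho_0}{t}\Big)\Big).$$

Set $\mathcal M_{b,t}=0$ if $n_{b,t}=0$. The index $b=0$ gives the sample kernel, whose eigenvalues are $\widehat\nu_1\ge\dots\ge\widehat\nu_p$.

Let $\Pi_{b,t}(k)$ project onto $k$ leading eigenvectors of $\mathcal M_{b,t}$. For projectors of equal rank, $\operatorname{dist}(\Pi,\Pi')$ is one minus the product of the cosines of their principal angles. Put

$$\Delta_{b,t}(k)=\operatorname{dist}\big(\Pi_{0,t}(k),\Pi_{b,t}(k)\big),\qquad \bar f_t(k)=\frac1N\sum_{b=1}^N\Delta_{b,t}(k),$$

with $\bar f_t(0)=0$. For a search cap $q\le p-1$, the ladle is

$$\widehat g_t(k)=\frac{\bar f_t(k)}{1+\sum_{l\le q}\bar f_t(l)}+\frac{\widehat\nu_{k+1}^+}{1+\sum_{l\le q+1}\widehat\nu_l^+},\qquad \widehat d_t=\arg\min_{0\le k\le q}\widehat g_t(k).$$

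All ties are broken by a fixed measurable rule depending on the current matrices.

## 3 Large-Sample Theory with a Fixed Number of Streams

**Notation and assumptions.** Define

$$\kappa_k=N(k-d)(p-k),\qquad \kappa=\kappa_{d+1}=N(p-d-1).$$

Then $\kappa_k\ge\kappa$ for $d<k<p$. We write $a_t\asymp b_t$ if the ratio lies between two positive constants for all large $t$. We use the following conditions.

- (A1) The observations are i.i.d. with $\mathbb E\|X\|^4<\infty$. The dimension $p$ and the $H\ge2$ slices are fixed, and each slice has positive probability.
- (A2) In no slice is the conditional law of $X$ concentrated on the zero set of a nonzero polynomial of degree at most two.
- (A3) $0\le d<q\le p-1$.
- (A4) $H\ge3$, and $X$ has finite moments of all orders.

Condition (A2) holds whenever $X$ has a density, and it implies $\operatorname{Cov}(X)\succ0$. Condition (A3) says that overestimation is possible. Signal eigenvalues may be tied.

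**Almost sure behavior.**

**Theorem 1 (Recurrence threshold).** *Assume (A1)–(A3) and fix $N\ge1$. Almost surely, the set of values that $\widehat d_t$ takes infinitely often is*

$$\{k:\ d\le k\le q,\ \ N(k-d)(p-k)\le2\}.$$

*In particular, the probability that $\widehat d_t=d$ for all large $t$ is one if $N(p-d-1)\ge3$, and zero otherwise.*

**Error rates.**

**Theorem 2 (Exact orders).** *Assume (A1)–(A4) and fix $N\ge1$.*

*(a) For $d<k\le q$,*

$$\mathbb P(\widehat d_t=k)\asymp t^{-N(k-d)(p-k)/2}.$$

*The probability that $\widehat d_t<d$ decays faster than every power of $t$.*

*(b) If $\kappa\ge3$, the last error time $\tau=\sup\{t:\widehat d_t\ne d\}$, with $\sup\emptyset=0$, satisfies $\mathbb P(\tau\ge t)\asymp t^{1-\kappa/2}$. Hence $\mathbb E\tau<\infty$ if and only if $\kappa\ge5$.*

*(c) Let $0=t_0<t_1<\cdots$ be integers with nondecreasing gaps, and let $d<k\le q$. The probability that $\widehat d_{t_n}=k$ infinitely often is zero or one according as $\sum_{n\ge1} t_n^{-\kappa_k/2}$ converges or diverges.*

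The exponent in (a) is symmetric under $k\mapsto p+d-k$. Thus when $q=p-1$, the largest possible overestimate has the same order of probability as the smallest.

**Arbitrary replicate counts.** The ideal variability is $f_t^{\mathrm{id}}(k)=\mathbb E\{\Delta_{1,t}(k)\mid\text{data}\}$. Condition (88) of [9] requires it to converge in probability to a positive constant for every $d<k\le q$.

**Theorem 3 (Random limit and consistency).** *Assume (A1)–(A3).*

*(a) For $d<k\le q$, $f_t^{\mathrm{id}}(k)$ converges in distribution to a strictly positive random variable whose support contains zero. In particular, it has no constant limit.*

*(b) If $N$ is replaced by any deterministic sequence $N_t\ge1$, then $\mathbb P(\widehat d_t=d)\to1$.*

So condition (88) fails under (A1)–(A3), but the conclusion drawn from it holds, even with one replicate. Part (a) is in the tradition of results on bootstrap failure and random bootstrap limits at ties [3, 4].

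## 4 Consequences for the Replicate Budget

Table 1 is computed from Theorems 1 and 2. We report no simulations.

*Table 1: Smallest number of streams giving each guarantee.*

| Null dimension $p-d$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| Consistency in probability | 1 | 1 | 1 | 1 | 1 |
| Finitely many errors almost surely | 3 | 2 | 1 | 1 | 1 |
| Finite mean last error time, under (A4) | 5 | 3 | 2 | 2 | 1 |

The default cap in [9] satisfies $q\le p-2$, which excludes the first column. With that cap, two streams always give finitely many errors. Sparse monitoring can also replace streams. Under (A4), a single stream inspected at times $t_n=n^3$ errs only finitely often in every dimension.

## 5 Discussion

**Conclusion and future work.** The number $N(p-d-1)$ decides whether the online ladle settles and determines the order of its error probability. These results are asymptotic with $p$ fixed. Their constants depend on $p$, $N$ and the signal strength, so they do not show that a small $N$ is adequate in short streams. We have not identified the leading constants. For $H=2$ with all moments finite, our proofs give only $\mathbb P(\widehat d_t=k)=t^{-\kappa_k/2+o(1)}$. The DR formula enters through Lemma 4 alone, so that lemma is the place to start for other kernels.

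## A Detailed Asymptotic Theory and Proofs

Conditions (A1)–(A3) hold throughout. Write $m=p-d\ge2$, let $\mathbb S^m$ be the space of symmetric $m\times m$ matrices, and let $\|\cdot\|$ be the operator norm. Positive constants $c,C$ may change between lines and never depend on $t$.

The norm $\|\Pi-\Pi'\|$ is the sine of the largest principal angle. Also, $1+\sum_l\bar f_t(l)\le p$. Hence

$$\tfrac12\|\Pi-\Pi'\|^2\le\operatorname{dist}(\Pi,\Pi')\le p\|\Pi-\Pi'\|^2,\qquad \widehat g_t(k)\ge\frac{\bar f_t(k)}p\ge\frac{\max_b\Delta_{b,t}(k)}{pN}.\tag{1}$$

The covariance $\Omega$ of $\zeta-\theta$ is nonsingular on $\mathbb V$. Indeed, suppose $a\in\mathbb V$ and $\sum_h\operatorname{tr}(a_h\zeta_h)=a_*$ almost surely for a constant $a_*$. By (A2), each $a_h$ has top-left entry $a_*$ and no other nonzero entry. Membership in $\mathbb V$ forces $a_*=0$.

Consequently,

$$\mathbf U_t=(U_{0,t},\dots,U_{N,t})$$

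is a centered random walk in dimension $D=(N+1)\dim\mathbb V$ with nonsingular covariance. This follows because the increments of $U_0,U_1-U_0,\dots,U_N-U_0$ are uncorrelated and each has covariance $\Omega$.

Finally, put $\mathcal W_t=\{\max_b|n_{b,t}/t-1|\le t^{-1/4}\}$. The Poisson Chernoff bound gives $\mathbb P(\mathcal W_t^c)\le Ce^{-c\sqrt t}$, so $\mathcal W_t$ holds eventually almost surely.

### A.1 A normal form for the null block

**Lemma 4.** *Near $(x,\eta)=(0,0)\in\mathbb V\times\mathbb R^2$ there is an analytic orthonormal basis $\Gamma(x,\eta)\in\mathbb R^{p\times m}$ for the spectral subspace of the $m$ smallest eigenvalues of $F(\theta+x,\eta)$. The matrix $L=\Gamma^\top F\Gamma$ satisfies*

$$L(x,\eta)=Q(x)+O\big(|x|^3+|x||\eta|+|\eta|^2\big).\tag{2}$$

*In suitable linear coordinates $x=(Z_1,\dots,Z_{H-1},y)$ on $\mathbb V$, with $Z_l\in\mathbb S^m$,*

$$Q(x)=Z_1^2+\dots+Z_{H-1}^2+Q'(y),\tag{3}$$

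*where $Q'$ is a homogeneous quadratic map.*

*Proof.* When $\eta'=0$, block inversion gives $\widetilde A_h=\Sigma^{-1}A_h$ and $\widetilde B_h=\Sigma^{-1}B_h$. Put $\bar A_h=\Sigma^{-1/2}A_h$, $\bar B_h=\Sigma^{-1/2}B_h\Sigma^{-1/2}$ and $\bar T=\sum_h\bar A_h\bar A_h^\top$. Then

$$F(\vartheta,0)=2\sum_h\bar B_h^2+2\bar T^2+2\operatorname{tr}(\bar T)\bar T=J^\top J,$$

where $J$ stacks the blocks $\sqrt2\bar B_h$, $\sqrt2\bar T$ and $\sqrt2\bar A_l\bar A_h^\top$ for $l,h\le H$. Let $\Gamma_\star$ be an orthonormal basis of $\ker M^\star$. At $\vartheta=\theta$ we have $J\Gamma_\star=0$, so $\bar B_h\Gamma_\star=0$ and $\bar A_h^\top\Gamma_\star=0$.

The spectral projector $\mathcal P$ of the $m$ smallest eigenvalues is analytic in $F$ near $M^\star$, since this group is isolated [7]. Take $\Gamma=\mathcal P\Gamma_\star(\Gamma_\star^\top\mathcal P\Gamma_\star)^{-1/2}$. A dot will denote a derivative at the origin. Then $L(0,0)=0$ and $\dot L=\Gamma_\star^\top\dot F\Gamma_\star$.

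For $\eta'=0$, the matrix $\Gamma_\star^\top F\Gamma_\star$ is positive semidefinite for all small $x$ and all small $\eta''$ of either sign. It vanishes at the origin, so its derivatives in $x$ and $\eta''$ vanish there. For $x=0$ and $\eta''=0$, it vanishes identically in $\eta'$. This is because every term inside $\operatorname{Sym}$ has a left factor $B_h$ or $T$, which $\Gamma_\star^\top\Sigma^{-1/2}$ annihilates. Thus $\dot L=0$, and Taylor's theorem gives (2).

Since $L(x,0)=(J\Gamma)^\top J\Gamma$, we have $Q(x)=\ell(x)^\top\ell(x)$ for the linear map $\ell(x)=\dot J\Gamma_\star+J(\theta)\dot\Gamma$. In the block belonging to $\bar B_h$, the component of $\ell(x)$ in the range of $\Gamma_\star$ is $\sqrt2\,\Gamma_\star E_h(x)$, where

$$E_h(x)=\Gamma_\star^\top\dot{\bar B}_h\Gamma_\star\in\mathbb S^m .$$

Let $\ell'$ be what remains after subtracting these components. Orthogonality gives $Q=2\sum_hE_h^2+\ell'^\top\ell'$. Moreover $\sum_hE_h=0$, because $\sum_hB_h=0$ identically.

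Conversely, take any $E_1,\dots,E_H\in\mathbb S^m$ summing to zero. Let $x$ change $S_h$ by $\Sigma^{1/2}\Gamma_\star E_h\Gamma_\star^\top\Sigma^{1/2}$ and leave $p_h,\mu_h$ unchanged. In this direction $\Sigma$ and $\bar A_h$ are constant, and $\dot{\bar B}_h=\Gamma_\star E_h\Gamma_\star^\top$. Hence $\dot F=0$, $\dot\Gamma=0$, $E_h(x)=E_h$ and $\ell'(x)=0$.

So $\mathbb V$ is the direct sum of these directions and $\bigcap_h\ker E_h$, and $\ell'$ depends only on the second component $y$. Let the rows of $(o_{lh})$ be an orthonormal basis of $(1,\dots,1)^\perp\subset\mathbb R^H$. Setting $Z_l=\sqrt2\sum_ho_{lh}E_h$ gives (3). □

From now on $|x|^2=\sum_l\|Z_l\|_{\mathrm F}^2+|y|^2$. For $k=d+j$ and $(x,\eta)$ near the origin, a projector onto $k$ leading eigenvectors of $F$ has the form

$$\Pi=I_p-\Gamma(I_m-P)\Gamma^\top,\tag{4}$$

where $P$ projects onto $j$ leading eigenvectors of $L$. We write $\pi(x)$ for the leading rank-$j$ projector of $Q(x)$ when its $j$th and $(j+1)$th eigenvalues differ. This map is analytic where it is defined, and $\pi(ax)=\pi(x)$ for $a>0$.

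### A.2 Nearly common invariant subspaces

Fix $1\le j\le m-1$ and $k=d+j$. The rank-$j$ orthogonal projectors on $\mathbb R^m$ form a compact manifold $\mathcal G$ of dimension $g=j(m-j)$, and $\kappa_k=Ng$.

Let $\gamma=1$ if $H\ge3$. If $H=2$, fix any $\gamma\in(1/(N+1),1)$. Put $\kappa'=(N+1)\gamma g-g$. Thus $\kappa'=\kappa_k$ when $H\ge3$, while for $H=2$ it can be any number in $(0,\kappa_k)$.

**Lemma 5.** *Uniformly in $\varepsilon>0$ and $P\in\mathcal G$,*

$$\operatorname{vol}\{v\in\mathbb V:\ |v|\le1,\ \|(I-P)Q(v)P\|\le\varepsilon\}\le C\varepsilon^{\gamma g}.\tag{5}$$

*Consequently,*

$$\operatorname{vol}\Big\{\mathbf v\in\mathbb V^{N+1}:\ |\mathbf v|\le1,\ \min_{P\in\mathcal G}\max_{0\le b\le N}\|(I-P)Q(v_b)P\|\le\varepsilon\Big\}\le C\varepsilon^{\kappa'}.\tag{6}$$

*Proof.* Fix $y$. Orthogonal conjugation preserves the norm and volume of the $Z_l$, so we may work in a basis where $P=\operatorname{diag}(I_j,0)$. The lower-left block of $Z_l^2$ is $\mathcal L_l(Z_l^{21})$, where

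$$\mathcal L_l(W)=WZ_l^{11}+Z_l^{22}W .$$

If the two diagonal blocks have eigenvalues $(\alpha_a)$ and $(\beta_b)$, then $\det\mathcal L_l=\prod_{a,b}(\alpha_a+\beta_b)$.

We first show that $|\det\mathcal L_l|^{-\sigma}$ is locally integrable in the diagonal blocks for $0<\sigma<1$. By Weyl's integration formula [1], Lebesgue measure on symmetric matrices has eigenvalue density proportional to $|\mathsf V(\alpha)|$, where $\mathsf V(\alpha)=\prod_{a<a'}(\alpha_a-\alpha_{a'})$. By symmetry, assume $j\le m-j$. The Cauchy–Vandermonde identity states that

$$\frac{\mathsf V(\alpha)\mathsf V(\beta)}{\prod_{a,b}(\alpha_a+\beta_b)}$$

is, up to sign, the determinant with rows $\big((\alpha_a+\beta_b)^{-1}\big)_b$ for $a\le j$ and $(\beta_b^{\,i})_b$ for $0\le i<m-2j$. Expand this determinant and raise it to the power $\sigma$. On bounded sets $|\mathsf V(\alpha)\mathsf V(\beta)|^{1-\sigma}$ is bounded, so

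$$\frac{|\mathsf V(\alpha)\mathsf V(\beta)|}{\prod_{a,b}|\alpha_a+\beta_b|^{\sigma}}\le C\sum_{\iota}\prod_{a\le j}|\alpha_a+\beta_{\iota(a)}|^{-\sigma},$$

where $\iota$ ranges over injections. Integrating each $\alpha_a$ separately proves the claim.

Now fix all diagonal blocks. Integrating first over $Z_l^{21}$ shows that the admissible off-diagonal blocks have volume at most $C\min\{1,\varepsilon^g/|\det\mathcal L_l|\}$. This holds for each $l$. If $H\ge3$, the geometric mean of the bounds for $l=1,2$ is at most

$$C\varepsilon^g|\det\mathcal L_1|^{-1/2}|\det\mathcal L_2|^{-1/2}.$$

If $H=2$, the bound for $l=1$ is at most $C\varepsilon^{\gamma g}|\det\mathcal L_1|^{-\gamma}$. Integration over the diagonal blocks and $y$ proves (5).

Inequality (6) is trivial for $\varepsilon>1$. Otherwise, take an $\varepsilon$-net of $\mathcal G$ with at most $C\varepsilon^{-g}$ points. Moving $P$ to the net replaces $\varepsilon$ by $C\varepsilon$. By (5), each net point contributes volume at most $C\varepsilon^{(N+1)\gamma g}$. □

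### A.3 Local estimates for random walks

Parts (a) and (b) below are classical in substance [2, 17]. We prove the versions we need, which allow lattice coordinates. For a set $\mathcal T$, let $\mathcal T^+$ be its closed unit neighborhood. Fubini's theorem gives, for any random vector $\Xi\in\mathbb R^D$,

$$\mathbb P(\Xi\in\mathcal T)\le C\int_{\mathcal T^+}\mathbb P(|\Xi-z|\le1)\,dz.\tag{7}$$

**Lemma 6.** *Let $\Xi_n$ be a random walk in $\mathbb R^D$ with centered i.i.d. increments whose covariance is finite and nonsingular.*

*(a) Let $r=0$, or let $r\ge2$ with $\mathbb E|\Xi_1|^r<\infty$. For all $n\ge1$ and $z$,*

$$\mathbb P(|\Xi_n-z|\le1)\le Cn^{-D/2}(1+|z|/\sqrt n)^{-r}.$$

*(b) There is $r_0\ge1$ with the following property. For each $M$, $\mathbb P(|\Xi_n-z|\le r_0)\ge c_Mn^{-D/2}$ for all large $n$ and all $|z|\le M\sqrt n$.*

*(c) Let $0\le a\le D$ and $\Lambda\ge1$. Suppose $\mathcal T^+$ meets every ball of radius $\rho\ge1$ in volume at most $\Lambda\rho^{D-a}$. Then $\sup_z\mathbb P(z+\Xi_n\in\mathcal T)\le C\Lambda n^{-a/2}$ for all $n\ge1$.*

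*Proof.* On some ball around zero, the characteristic function of $\Xi_1$ has modulus at most $e^{-c|\omega|^2}$. Let $\psi$ be a Schwartz function whose Fourier transform is supported in that ball. Fourier inversion, rescaling by $\sqrt n$ and dominated convergence give

$$\sup_z\Big|n^{D/2}\,\mathbb E\psi(\Xi_n-z)-\varphi(z/\sqrt n)\int\psi\Big|\to0,\tag{8}$$

where $\varphi$ is the limiting Gaussian density. There is such a function $\psi_0\ge0$ with $\psi_0\ge1$ on the unit ball: take a multiple of the squared Fourier transform of a nonnegative even bump with small support. This proves (a) for $r=0$.

The function $\psi(x)=(1-|x|^2/r_0^2)\psi_0(x)$ also has Fourier support in the ball. It is at most $\|\psi_0\|_\infty\mathbf 1\{|x|\le r_0\}$, and its integral is positive for large $r_0$. So (8) proves (b).

For (a) with $r\ge2$, we may assume $|z|\ge4\sqrt n$. The case $n=1$ is Markov's inequality. For $n\ge2$, split the walk into two independent parts of length at least $n/3$. If $|\Xi_n-z|\le1$, one part has norm at least $|z|/4$. By Rosenthal's inequality, this has probability at most $C(\sqrt n/|z|)^r$. Condition on that part and apply the case $r=0$ to the other.

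The hypothesis of (c) is translation invariant. For bounded increments, use (7) and (a) with $r=D+2$, and sum over dyadic shells:

$$\mathbb P(z+\Xi_n\in\mathcal T)\le Cn^{-D/2}\sum_{l\ge0}2^{-lr}\Lambda(2^l\sqrt n)^{D-a}\le C\Lambda n^{-a/2}.$$

In general, choose $M$ so that the law of $\Xi_1$ given $|\Xi_1|\le M$ has nonsingular covariance. Condition on the positions and values of the increments with norm above $M$. The others are i.i.d. and bounded, and there are at least $cn$ of them except with exponentially small probability. Centering them only changes $z$, so the bounded case applies. □

### A.4 An upper bound for errors

Put $R_t=1+|\mathbf U_t|/\sqrt t$. We abbreviate $x_b=U_{b,t}/n_{b,t}$ and $\eta_b=(\lambda/n_{b,t},\rho_0/t)$.

**Proposition 7.** *For all large $t$, $\widehat d_t\ge d$ on $\mathcal W_t\cap\{R_t\le2t^{1/4}\}$. Moreover, for $d<k\le q$ and uniformly in $1\le R\le t^{1/4}$,*

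$$\mathbb P\big(\widehat d_t=k,\ \mathcal W_t,\ R\le R_t<2R\big)\le CR^{D+\kappa'-r}\,t^{-\kappa'/2}.\tag{9}$$

*Here $r=0$ is always allowed, and every $r\ge2$ is allowed if $X$ has all moments.*

*Proof.* Work on $\mathcal W_t\cap\{R_t\le2t^{1/4}\}$ and let $s=R_t/\sqrt t\le 2t^{-1/4}$. Then $|x_b|\le2s$ and $|\eta_b|\le Cs^2$. By Lemma 4,

$$\Gamma(x_b,\eta_b)=\Gamma_\star+O(s),\qquad L_b:=L(x_b,\eta_b)=Q(x_b)+O(s^3),\qquad \|L_b\|\le Cs^2 .$$

Equations (1) and (4) give $\widehat g_t(d)\le Cs^2$. For $l<d$, the eigenvalue term gives $\widehat g_t(l)\ge c$. This proves the first assertion.

Suppose $\widehat d_t=k=d+j$. Then $\widehat g_t(k)\le Cs^2$, so (1) gives $\|\Pi_{b,t}(k)-\Pi_{0,t}(k)\|\le Cs$ for every $b$. The corresponding projectors in (4) therefore satisfy $\|P_b-P_0\|\le Cs$. Since $(I-P_b)L_bP_b=0$, we obtain $\|(I-P_0)Q(x_b)P_0\|\le Cs^3$.

Multiply by $n_{b,t}^2$. On the event in (9), $\mathbf U_t$ then lies in

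$$\mathcal T=\Big\{\mathbf u:\ (R-1)\sqrt t\le|\mathbf u|\le2R\sqrt t,\ \ \min_{P\in\mathcal G}\max_b\|(I-P)Q(u_b)P\|\le CR^3\sqrt t\Big\}.$$

Moving a point of $\mathcal T$ by at most one changes each $Q(u_b)$ by at most $CR\sqrt t$. After division by $3R\sqrt t$, the set $\mathcal T^+$ is thus contained in the set in (6) with $\varepsilon=CR/\sqrt t$. Hence

$$\operatorname{vol}(\mathcal T^+)\le C(R\sqrt t)^D(R/\sqrt t)^{\kappa'}.$$

On $\mathcal T^+$ we have $1+|z|/\sqrt t\ge R/2$. Now (7) and Lemma 6(a) give (9). □

### A.5 A tube that forces an error

**Proposition 8.** *Fix $d<k\le q$. There are events $\mathcal A_t$ such that $\widehat d_t=k$ on $\mathcal A_t\cap\mathcal W_t$ for all large $t$, and*

$$\mathbb P(\mathcal A_t)\asymp t^{-\kappa_k/2},\qquad \mathbb P(\mathcal A_t\cap\mathcal A_{t+n})\le Ct^{-\kappa_k/2}n^{-\kappa_k/2}\quad(t,n\ge1).\tag{10}$$

*Proof.* Let $j=k-d$. For $Z\in\mathbb S^m$, write $[Z]=(Z,0,\dots,0)\in\mathbb V$, so that $Q([Z])=Z^2$. Put $P_\star=\operatorname{diag}(I_j,0)$ and $u_\star=[P_\star]$.

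*Step 1: rescaling.* By (2), the analytic function $L(su,s^2e)$ is divisible by $s^2$. Thus $\widetilde L(s,u,e)=s^{-2}L(su,s^2e)$ is analytic near $(0,u_\star,0)$, with $\widetilde L(0,u,e)=Q(u)$. Since $Q(u_\star)=P_\star$, the leading rank-$j$ projector of $\widetilde L$ is analytic there too.

By (4), the leading rank-$k$ projector $\Pi(s,u,e)$ of $F(\theta+su,s^2e)$ therefore has the form

$$\Pi(s,u,e)=I_p-\Gamma_\star(I_m-\pi(u))\Gamma_\star^\top+s\,\Psi(s,u,e),$$

with $\Psi$ analytic. So there is $C_1$ such that the following holds for all small $\delta$. Whenever $0<s\le\delta$ and $|u-u_\star|,|u'-u_\star|,|e|,|e'|\le\delta$,

$$\|\widetilde L(s,u,e)-P_\star\|\le C_1\delta,\qquad \|\Pi(s,u,e)-\Pi(s,u',e')\|\le\|\pi(u)-\pi(u')\|+C_1\delta s.\tag{11}$$

*Step 2: excluding smaller dimensions.* Suppose $x_b=su_b$ and $\eta_b=s^2e_b$, where

$$0<s\le\delta,\qquad |u_b-u_\star|\le\delta,\qquad |e_b|\le\delta,\qquad \|\pi(u_b)-\pi(u_0)\|\le\delta s\qquad(0\le b\le N).\tag{12}$$

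By (11), $\widehat\nu_k\ge(1-C_1\delta)s^2$ and $\widehat\nu_{k+1}\le C_1\delta s^2$. Together with (1), this gives, for small $\delta$,

$$\widehat g_t(k)\le\{p(1+C_1)^2\delta^2+C_1\delta\}s^2,\qquad \widehat g_t(l)\ge\frac{(1-C_1\delta)s^2}{2+\operatorname{tr}M^\star}\quad(l<k).$$

Fix $\delta<1$ so small that the first bound is below the second. Then (12) implies $\widehat d_t\ge k$.

*Step 3: excluding larger dimensions.* Define

$$z_0=[\operatorname{diag}(I_j,\epsilon,2\epsilon,\dots,(m-j)\epsilon)],\qquad z_1=\dots=z_N=[\operatorname{diag}(I_j,(m-j)\epsilon,\dots,2\epsilon,\epsilon)],$$

with $\epsilon>0$ so small that $|z_b-u_\star|<\delta/2$. Then $\pi(z_b)=P_\star$ for all $b$. For $j<j'<m$, the leading rank-$j'$ projectors of $Q(z_0)$ and $Q(z_1)$ are distinct coordinate projectors, each with a positive eigengap.

We have $\widetilde L(s,u,e)=Q(u)+O(s)$ uniformly in the range of (11). So there are a neighborhood $\mathcal O$ of $\mathbf z=(z_0,\dots,z_N)$ and $s_0\in(0,\delta]$ such that $\mathbf u\in\mathcal O$, $s\le s_0$ and $|e_b|\le\delta$ imply

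$$|u_b-u_\star|\le\delta,\qquad \|\Pi_{1,t}(l)-\Pi_{0,t}(l)\|\ge\tfrac12\quad(k<l\le q).$$

By (1), $\widehat g_t(l)\ge1/(8pN)$ for these $l$. After decreasing $s_0$, condition (12) with $\mathbf u\in\mathcal O$ and $s\le s_0$ therefore forces $\widehat d_t=k$.

*Step 4: the tube.* For orthogonal $O$, $\pi([OZO^\top])=O\pi([Z])O^\top$. Hence $\pi$ is a submersion onto $\mathcal G$ at each $z_b$. Near $\mathbf z$, the set $\{\mathbf u:\pi(u_0)=\dots=\pi(u_N)\}$ is thus a smooth submanifold of codimension $Ng=\kappa_k$. Choose a compact piece $\mathcal Z\subset\mathcal O$ of it that is, in orthonormal coordinates, a Lipschitz graph over a closed ball of $\mathbb R^{D-\kappa_k}$.

With $r_0$ from Lemma 6(b) and a constant $R_\star$ to be fixed, let $\mathcal T_t$ be the closed $r_0$-neighborhood of $R_\star\sqrt t\,\mathcal Z$. Put $\mathcal A_t=\{\mathbf U_t\in\mathcal T_t\}$.

On $\mathcal A_t\cap\mathcal W_t$, take $s=R_\star/\sqrt t$ and $\mathbf v=\mathbf U_t/(R_\star\sqrt t)$. Then

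$$u_b=\frac t{n_{b,t}}v_b,\qquad e_b=R_\star^{-2}\Big(\frac{\lambda t}{n_{b,t}},\rho_0\Big),$$

and $\mathbf v$ is within $r_0s/R_\star^2$ of $\mathcal Z$. The map $\pi$ is scale invariant and locally Lipschitz. So for large $t$,

$$\|\pi(u_b)-\pi(u_0)\|\le C_2r_0s/R_\star^2,$$

where $C_2$ does not depend on $R_\star$. Fix $R_\star$ so large that this is at most $\delta s$ and that $|e_b|\le\delta$. For large $t$ we also have $\mathbf u\in\mathcal O$ and $s\le s_0$. Steps 2 and 3 then give $\widehat d_t=k$.

*Step 5: probabilities.* For large $t$, the set $R_\star\sqrt t\,\mathcal Z$ contains at least $ct^{(D-\kappa_k)/2}$ points at mutual distances above $2r_0$, all of norm $O(\sqrt t)$. Lemma 6(b) gives $\mathbb P(\mathcal A_t)\ge ct^{-\kappa_k/2}$.

Dilation preserves the Lipschitz constant of a graph. Hence the fibers of $\mathcal T_t^+$ over $\mathbb R^{D-\kappa_k}$ have diameter bounded uniformly in $t$. So $\mathcal T_t^+$ meets each ball of radius $\rho\ge1$ in volume at most $C\rho^{D-\kappa_k}$. By Lemma 6(c),

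$$\sup_{t,z}\mathbb P(z+\mathbf U_n\in\mathcal T_t)\le Cn^{-\kappa_k/2}.$$

This bound and the Markov property give the remaining inequalities in (10). □

**Lemma 9.** *Let $0=t_0<t_1<\cdots$ be integers with nondecreasing gaps, and let $d<k\le q$. If $\sum_{n\ge1}t_n^{-\kappa_k/2}=\infty$, then almost surely $\widehat d_{t_n}=k$ infinitely often.*

*Proof.* Put $\sigma_n=\sum_{i=1}^nt_i^{-\kappa_k/2}$. The gap condition gives $t_l-t_i\ge t_{l-i}$ for $i<l$. By (10), for large $n$,

$$\sum_{i=1}^n\mathbb P(\mathcal A_{t_i})\ge c\sigma_n,\qquad \sum_{i,l=1}^n\mathbb P(\mathcal A_{t_i}\cap\mathcal A_{t_l})\le C(\sigma_n+\sigma_n^2).$$

When the first sum diverges, the Kochen–Stone lemma [10] bounds the probability of infinitely many occurrences below by the limit superior of the squared first sum divided by the second. This limit superior is positive. Since $\mathcal W_t$ holds eventually, $\widehat d_{t_n}=k$ infinitely often with positive probability.

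The selector $\widehat d_t$ is a symmetric function of the first $t$ i.i.d. vectors $(X_i,Y_i,w_{1,i},\dots,w_{N,i})$. The event is therefore invariant under finite permutations of these vectors. By the Hewitt–Savage zero–one law [6], it has probability one. □

### A.6 Proofs of the main theorems

*Proof of Theorem 1.* By the law of the iterated logarithm, $R_t\le\log t$ eventually almost surely. Proposition 7 then shows that $\widehat d_t<d$ only finitely often. For $d<k\le q$, summing (9) over dyadic $R$ with $r=0$ gives

$$\mathbb P\big(\widehat d_t=k,\ \mathcal W_t,\ R_t\le\log t\big)\le C(\log t)^{D+\kappa'}t^{-\kappa'/2}.$$

The right side tends to zero. Hence $\mathbb P(\widehat d_t=d)\to1$, and so $d$ is reported infinitely often almost surely.

If $\kappa_k\ge3$, we may take $\kappa'>2$. The bound is then summable, and by Borel–Cantelli $k$ is reported only finitely often. If $\kappa_k\le2$, Lemma 9 with $t_n=n$ shows that $k$ is reported infinitely often. □

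*Proof of Theorem 2.* Under (A4), $\kappa'=\kappa_k$. By Rosenthal's inequality, $\mathbb P(R_t>t^{1/4})$ decays faster than every power of $t$. Proposition 7 gives the statement about underestimation. Summing (9) over dyadic $R$ with $r>D+\kappa_k$ gives the upper bound in (a), and Proposition 8 gives the lower bound.

Summing (a) over times from $t$ onward gives $\mathbb P(\tau\ge t)\le Ct^{1-\kappa/2}$. For the reverse inequality, take $k=d+1$ and $V=\sum_{i=t}^{2t}\mathbf 1_{\mathcal A_i}$. By (10) and $\kappa\ge3$,

$$\mathbb EV\asymp t^{1-\kappa/2},\qquad \mathbb EV^2\le Ct^{1-\kappa/2}\Big(1+\sum_{n\ge1}n^{-\kappa/2}\Big)\le Ct^{1-\kappa/2}.$$

Thus $\mathbb P(V>0)\ge(\mathbb EV)^2/\mathbb EV^2\ge ct^{1-\kappa/2}$. Subtracting $\sum_{i\ge t}\mathbb P(\mathcal W_i^c)$ proves the tail estimate in (b). The tail is summable exactly when $\kappa>4$, and $\tau=\infty$ almost surely when $\kappa\le2$.

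Part (c) follows from (a) and Borel–Cantelli in the convergent case, and from Lemma 9 in the divergent case. □

*Proof of Theorem 3.* Fix $k=d+j\le q$ with $j\ge1$. Let $\mathcal R\subset\mathbb V$ be the open cone on which $Q$ has simple spectrum. Its complement is the zero set of the discriminant of $Q$. This polynomial is nonzero by (3), so the complement is Lebesgue null.

Let $G_0,G_1,\dots$ be independent $\mathcal N(0,\Omega)$ vectors. As in [11], we take the joint limit of the sample and finitely many replicates. For each fixed $n$,

$$t^{-1/2}(U_{0,t},\dots,U_{n,t})\rightsquigarrow(G_0,G_0+G_1,\dots,G_0+G_n).$$

By (2), $tL(x_b,\eta_b)-Q(U_{b,t}/\sqrt t)\to0$ in probability. Equation (4) and the continuous mapping theorem now give

$$(\Delta_{b,t}(k))_{1\le b\le n}\rightsquigarrow(\Delta_b)_{1\le b\le n},\qquad \Delta_b=\operatorname{dist}\big(\pi(G_0),\pi(G_0+G_b)\big).\tag{13}$$

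Letting $\varepsilon\to0$ in (5) and using scale invariance shows that each level set of $\pi$ is null. Hence $\Delta_b>0$ almost surely.

For $v\in\mathcal R$, define $\Phi(v)=\mathbb E\operatorname{dist}(\pi(v),\pi(v+G_1))$. The replicates are conditionally i.i.d. given the data, so (13) yields

$$\mathbb E\{f_t^{\mathrm{id}}(k)^n\}=\mathbb E\prod_{b=1}^n\Delta_{b,t}(k)\to\mathbb E\{\Phi(G_0)^n\}.$$

All these variables lie in $[0,1]$, so $f_t^{\mathrm{id}}(k)\rightsquigarrow\Phi(G_0)$.

The function $\Phi$ is positive on $\mathcal R$, again because level sets of $\pi$ are null. By dominated convergence it is continuous there, and

$$\Phi(av)=\mathbb E\operatorname{dist}\big(\pi(v),\pi(v+G_1/a)\big)\to0\qquad(a\to\infty).$$

Since $G_0$ has full support, $\mathbb P\{\Phi(G_0)<\varepsilon\}>0$ for every $\varepsilon>0$. This proves (a).

For (b), $\mathbb E\bar f_t(d)=\mathbb E\Delta_{1,t}(d)\to0$ whatever $N_t$ is. Also $\widehat\nu_{d+1}\to0$, so $\widehat g_t(d)\to0$ in probability. For $k<d$, the eigenvalue term has a positive limit.

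For $k>d$, the inequality $\bar f_t(k)\le\varepsilon$ forces at least half of the $\Delta_{b,t}(k)$ to be at most $2\varepsilon$. By (1), Markov's inequality and (13),

$$\limsup_{t\to\infty}\mathbb P\{\widehat g_t(k)\le\varepsilon/p\}\le2\limsup_{t\to\infty}\mathbb P\{\Delta_{1,t}(k)\le2\varepsilon\}\le2\,\mathbb P(\Delta_1\le2\varepsilon).$$

The right side tends to zero with $\varepsilon$. Therefore $d$ is the unique minimizer of $\widehat g_t$ with probability tending to one. □
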